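# All-or-Nothing Client Selection Is Optimal for Privacy Compensation in Differentially Private Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server that buys privacy budgets for federated learning must trade off selection bias, noise and payments. For equal dataset sizes, Xu, Zhang and Huang proved that optimal selection follows a threshold in virtual cost, with one marginal client whose probability is found by grid search. We prove that the marginal client is never selected fractionally, and we remove the equal-size assumption. In every optimal solution, each client but one is either excluded or selected with exactly its unbiased probability. Every such pattern is uniquely optimal for some costs, so the characterization is exact. For $N$ clients of equal size, this leaves $N$ candidates and gives an exact $O(N\log N)$ algorithm. For unequal sizes, exact optimization is NP-hard, and virtual-cost thresholds can lose a factor $\Omega(N^{1/6})$. We give two deterministic truthful mechanisms for this case: a threshold mechanism based on a size-adjusted index, with approximation ratio $13/12$, and a fully polynomial-time approximation scheme. Neither needs regular priors.

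## I. Introduction

In differentially private federated learning (DP-FL), clients perturb their gradients before sending them to a server. A larger privacy budget makes an update more useful, but the client must be paid for the extra leakage. Excluding expensive clients saves money and biases the trained model.

Xu, Zhang and Huang [1] formulated this trade-off as a Bayesian mechanism design problem and proposed the joint client selection and privacy compensation mechanism (JSAM). Their main theorem [1, Theorem 3] concerns $N$ clients with equal dataset sizes, sorted by increasing virtual cost. It states that the optimal selection probabilities satisfy, for some $h$,

$$p_1\ge \tfrac1N,\qquad p_2=\dots=p_{h-1}=\tfrac1N,\qquad p_h\le \tfrac1N,\qquad p_{h+1}=\dots=p_N=0. \tag{1}$$

The remaining unknowns are $h$, $p_h$ and the total expenditure. The objective is not convex in $p_h$, and JSAM searches for it on a grid.

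**Question 1:** *Which values of $p_h$ can be optimal, and can the optimum be computed exactly?*

The proof of (1) relies on the unbiased probabilities being equal. An extension to imbalanced datasets is mentioned in [1] without a statement or proof.

**Question 2:** *What replaces the threshold structure when dataset sizes differ, and how close to optimal can an efficient truthful mechanism be?*

### A. Contributions

- *Exact characterization.* For arbitrary dataset sizes, we determine exactly which selection vectors can be optimal (Theorem 1). In (1), the case $0<p_h<1/N$ never occurs, so the three-dimensional problem becomes the choice of one integer (Corollary 1).
- *The role of linear costs.* The all-or-nothing structure extends to concave privacy costs and fails for every power cost $\epsilon^\alpha$ with $\alpha>1$ (Proposition 1).
- *Limits under unequal sizes.* Virtual-cost thresholds can lose a factor $\Omega(N^{1/6})$ (Proposition 2). Exact optimization is NP-hard, even with uniform priors (Theorem 2).
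- *Near-optimal truthful mechanisms.* A threshold in a size-adjusted index achieves ratio $13/12$ (Theorem 3). A second mechanism achieves ratio $1+\gamma$ in time polynomial in the input length and $1/\gamma$ (Theorem 4).

### B. Related Work

Table I compares our results with [1], the closest earlier work.

**Table I. Mechanisms for joint selection and compensation ($M$ is the total dataset size)**

| Result | Dataset sizes | Regularity needed | Guarantee | Computation |
|---|---|---|---|---|
| JSAM [1] | Equal | Yes | Optimal up to the grid | Grid search over $p_h$ |
| Corollary 1 | Equal | No | Optimal | $O(N\log N)$ |
| Theorem 3 | Arbitrary | No | Ratio $13/12$ | $O(N^2)$ |
| Theorem 4(i) | Arbitrary | No | Optimal | $O(N^2M)$ |
| Theorem 4(ii) | Arbitrary | No | Ratio $1+\gamma$ | Fully polynomial |

*1) Client selection in DP-FL.* The training-loss bound comes from [2], where budgets are fixed and selection is a convex problem. We take the joint design model from [1]. For equal sizes, that paper also derives the optimal division of a given expenditure, shows that at most one client is oversampled, and proves monotonicity of the optimal budgets. We reprove these facts in the generality we need.

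*2) Markets for private data.* Ghosh and Roth [3] introduced privacy auctions. Dandekar, Fawaz and Ioannidis [4] treated weighted linear statistics under a budget constraint. They showed that including each individual fully or not at all suffices up to constant factors, and they used a connection to knapsack to obtain a truthful 5-approximation. Fallah et al. [5] reduced Bayesian data acquisition for mean estimation to non-convex pointwise problems, with an exact algorithm for central privacy and an approximation scheme for local privacy. These objectives differ from ours.

*3) Truthful approximation.* We use Myerson's payment identity and ironing [6]; see also [7]. Our approximation scheme adapts knapsack rounding [8] and the idea of optimizing exactly over a bid-independent range [9], [10]. Monotone approximation schemes for knapsack with binary allocations appear in [11]. Here the quantity that must be monotone is a continuous privacy budget.

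## II. Preliminary

There are $N\ge2$ clients. Client $k$ holds $M_k\ge1$ examples, and $M=\sum_kM_k$. Its unbiased selection probability is $u_k=M_k/M$. For a set $D$ of clients, write $u(D)=\sum_{k\in D}u_k$.

Before training, the server fixes a probability vector $p$ and privacy budgets $\epsilon\ge0$. Define the bias, the noise level and the training loss by

$$b=\|p-u\|_1,\qquad V=\sum_{k:p_k>0}\frac{q_kp_k^2}{\epsilon_k^2},\qquad L(p,\epsilon)=b+\sqrt{b^2+V}. \tag{2}$$

We set $L=\infty$ if $p_k>0=\epsilon_k$ for some $k$.

The noise coefficients $q_k>0$ are public. The model of [1] has $u_k=1/N$ and a common coefficient $q_k=Q$. Allowing general $q_k$ also covers noise variance proportional to $M_k^{-2}$, the dependence on size in [2]. As in [1], the function $L$ is the non-vanishing part of a convergence bound with clipping error omitted. All our guarantees refer to this loss.

## III. System Model

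### A. Client Payoff

Client $k$ has a private sensitivity $c_k$ and receives a payment $\pi_k$. Its payoff is $\pi_k-c_k\epsilon_k$. The sensitivities are independent. Each has a known distribution function $F_k$, with a positive density $f_k$ on a bounded interval $(\underline c_k,\overline c_k)\subset(0,\infty)$.

### B. Server Payoff

The server's cost is $\eta L(p,\epsilon)+\sum_k\pi_k$ for a weight $\eta>0$. We measure money in units of $\eta$, so that $\eta=1$.

## IV. Joint Selection and Compensation Mechanism Design

### A. Problem Formulation

A mechanism maps reported sensitivities to $(p,\epsilon,\pi)$.

> **Problem 1.** Minimize the server's expected cost over possibly randomized mechanisms, subject to two constraints for each client and type. Truthful reporting must maximize the client's expected payoff (incentive compatibility, IC), and this payoff must be nonnegative (individual rationality, IR).

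We call a deterministic mechanism *truthful* if IC and IR hold for every fixed report of the other clients. Approximation ratios are measured against the optimum of Problem 1.

### B. Reformulating the Design Problem

Let $H_k(t)=tF_k^{-1}(t)$ on $[0,1]$, and let $\overline H_k$ be its greatest convex minorant. The *ironed virtual cost* $\varphi_k(c)$ is the left derivative of $\overline H_k$ at $F_k(c)$. For a regular prior it equals $c+F_k(c)/f_k(c)$ almost everywhere. We write $v_k=\varphi_k(c_k)$.

> **Problem 2.** Given $v\in(0,\infty)^N$, minimize
> $$J(p,\epsilon;v)=L(p,\epsilon)+\sum_kv_k\epsilon_k$$
> over probability vectors $p$ and budgets $\epsilon\ge0$. Denote the minimum by $J^*(v)$.

A measurable rule $v\mapsto(p(v),\epsilon(v))$ is *monotone* if each $\epsilon_k$ is nonincreasing in $v_k$. The next lemma is Myerson's reduction [6] in our setting.

**Lemma 1.** *Each $\varphi_k$ is positive and nondecreasing. Every mechanism feasible for Problem 1 has expected cost at least $\mathbb E[J^*(v)]$. Every monotone rule, with payments*

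$$\pi_k=c_k\epsilon_k(v)+\int_{c_k}^{\overline c_k}\epsilon_k(\varphi_k(z),v_{-k})\,dz, \tag{3}$$

*is truthful and has expected cost $\mathbb E[J(p(v),\epsilon(v);v)]$.*

The proof is in Appendix A. To check monotonicity, it suffices to find a function $\Phi$ such that

$$\Phi(v')\le\Phi(v)+\epsilon(v)\cdot(v'-v)\quad\text{for all }v,v'. \tag{4}$$

Indeed, exchanging $v$ and $v'$ and adding gives $(\epsilon(v')-\epsilon(v))\cdot(v'-v)\le0$. An exact minimizer of Problem 2 satisfies (4) with $\Phi=J^*$, and therefore solves Problem 1.

## V. Solving the Reformulated Problem

Operation counts refer to computing $(p,\epsilon)$ from $v$ in real arithmetic, with roots of polynomials of degree at most four at unit cost. Theorems 2 and 4(ii) use the ordinary bit model.

### A. Eliminating the Privacy Budgets

Put

$$a_k=(q_kv_k^2)^{1/3},\qquad S=\sum_ka_kp_k^{2/3},\qquad g(r;b,S)=b+\frac r2+\frac{b^2}{2r}+\frac{3S}{2r^{1/3}}.$$

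The following lemma extends [1, Theorem 4]. Its proof is in Appendix A.

**Lemma 2.** *For fixed $p$, the minimum of $J$ over $\epsilon$ is*

$$G(b,S)=\min_{B>0}\Big\{b+\sqrt{b^2+S^3/B^2}+B\Big\}=\min_{r>0}g(r;b,S). \tag{5}$$

*For any $B>0$, the budgets*

$$\epsilon_k=\frac{B\,a_kp_k^{2/3}}{v_kS} \tag{6}$$

*give $v\cdot\epsilon=B$ and $V=S^3/B^2$. They are optimal when $y=B^2$ is the unique positive root of $b^2y^3+S^3y^2=S^6$. The function $G$ is continuous and strictly increasing in each argument, and*

$$\max\{2b,\,2S^{3/4}\}\le G(b,S)\le2b+2S^{3/4}. \tag{7}$$

Since the probability simplex is compact, Problem 2 has an optimal solution.

### B. Characterization of the Optimal Solution

**Definition 1.** For a set $D$ of excluded clients and a client $j\notin D$, the *all-or-nothing vector* $p^{D,j}$ is

$$p^{D,j}_k=\begin{cases}0,&k\in D,\\ u_j+u(D),&k=j,\\ u_k,&\text{otherwise.}\end{cases}$$

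Its bias is $2u(D)$.

**Theorem 1.** *Fix any dataset sizes and noise coefficients.*

*(i) For every $v$, every optimal selection vector of Problem 2 is all-or-nothing.*

*(ii) Every all-or-nothing vector is the unique optimal selection vector for some $v$.*

The proof is in Appendix B. Concavity of $S$ at fixed bias still allows one client with $0<p_h<u_h$, as in (1). To rule that client out, we show that its first-order conditions force it to contribute so much noise that excluding it entirely is strictly cheaper.

**Corollary 1.** *Suppose $u_k=1/N$ for all $k$ and $a_1\le\dots\le a_N$. Up to permuting clients with equal $a_k$, every optimal selection vector has the form*

$$\Big(\frac{N-h+1}{N},\underbrace{\frac1N,\dots,\frac1N}_{h-1},0,\dots,0\Big),\qquad h\in\{1,\dots,N\}.$$

*Consequently,*

$$J^*(v)=\min_{1\le h\le N}G\left(\frac{2(N-h)}N,\ \frac{a_1(N-h+1)^{2/3}+a_2+\dots+a_h}{N^{2/3}}\right),$$

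*and an optimal solution can be computed in $O(N\log N)$ operations.*

This answers Question 1. Two comparisons with [1] are worth noting.

- When $q_k=Q$, the ordering by $a_k$ is the ordering by virtual cost. Corollary 1 thus strictly strengthens (1) under the same hypotheses.
- The reduced problems in [1] write the bias of (1) as $2(p_1-p_h)$, whereas it equals $2(p_1-1/N)$. The two expressions agree on the vectors above with $h\ge2$, since these have $p_h=1/N$.

Among power costs, the linear case is exactly where Theorem 1(i) stops holding.

**Proposition 1.** *Replace each term $v_k\epsilon_k$ in Problem 2 by $\psi_k(\epsilon_k)$. If all $\psi_k$ are strictly increasing and concave on $[0,\infty)$, every optimal selection vector is all-or-nothing. For every $\alpha>1$, there is an instance with two clients of equal size and $\psi_k(\epsilon)=v_k\epsilon^\alpha$ in which no all-or-nothing vector is optimal.*

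Corollary 1 and Proposition 1 are also proved in Appendix B.

### C. Limits under Unequal Dataset Sizes

The direct extension of (1) replaces $1/N$ by $u_k$ in the condition on $p_k$. Call the resulting vectors *virtual-cost threshold vectors*.

**Proposition 2.** *For infinitely many $N$, there is an instance with $q_k=1$ in which every virtual-cost threshold vector costs at least $\frac27(N-1)^{1/6}J^*(v)$.*

Choosing a different ordering cannot give an efficient exact algorithm, unless P = NP.

**Theorem 2.** *For integer sizes written in binary and rational $v$, deciding whether $J^*(v)$ is at most a given rational number is NP-hard. The same holds for the optimal value of Problem 1 with uniform priors. Both statements hold with $q_k=1$, and also with $q_k=M_k^{-2}$.*

Both proofs are in Appendix C.

### D. A Truthful Threshold Mechanism

Define the *index* of client $k$ by

$$\theta_k=\frac{q_kv_k^2}{u_k}.$$

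An *index threshold vector* is a vector $p^{D,j}$ with $D=\{k\ne j:\theta_k>\tau\}$ for some $\tau\ge0$. There are at most $N^2$ of them.

This family depends on the bids, so minimizing the true cost over it does not automatically give a monotone rule. We instead minimize a surrogate whose minimum over *all* all-or-nothing vectors lies in the family. Let $\widetilde G(b,S)$ be the unique $t>2b$ satisfying

$$t(t-2b)^3=16S^3,\qquad\text{equivalently}\qquad\frac{2b}{t}+\frac{16^{1/3}S}{t^{4/3}}=1. \tag{8}$$

> **Algorithm 1 (index threshold rule).**
> 1. Sort the clients by $\theta_k$.
> 2. Choose an index threshold vector minimizing $t=\widetilde G(b,S)$, breaking ties in a fixed order.
> 3. Set $B=t(t-2b)/(2t-b)$ and assign the budgets (6).

**Theorem 3.** *Algorithm 1 takes $O(N^2)$ operations, is monotone, and satisfies $J\le\frac{13}{12}J^*(v)$ for every $v$. With payments (3), it is a truthful $13/12$-approximation for Problem 1.*

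The proof is in Appendix D. The index shows how size offsets price.

- If $q_k=Q$, clients are ranked by $v_k/\sqrt{M_k}$.
- If $q_k=Q/M_k^2$, clients are ranked by $v_k/M_k^{3/2}$.

### E. An Exact Algorithm and a Truthful Approximation Scheme

**Theorem 4.**

*(i) Problem 2 can be solved exactly in $O(N^2M)$ operations.*

*(ii) For every $\gamma\in(0,1]$, there is a deterministic monotone rule with $J\le(1+\gamma)J^*(v)$ for every $v$. On rational inputs, it runs in time polynomial in the input length and $1/\gamma$. With payments (3), it is a truthful $(1+\gamma)$-approximation for Problem 1. The payments can be computed exactly from polynomially many runs of the rule and evaluations of the $\varphi_k$ and their generalized inverses.*

The construction and proof are in Appendix E. Theorems 1–4 together answer Question 2.

## VI. Conclusion

Optimal joint selection and compensation excludes a set of clients and transfers all of their probability to one remaining client. With equal sizes, the excluded set is found by sorting. With unequal sizes, finding it is NP-hard, but truthful mechanisms can approach the optimum arbitrarily closely in polynomial time.

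These results concern the loss model (2), and we have not measured their effect on test accuracy. We do not claim that $13/12$ is the best ratio for index thresholds.

## Appendix

### A. Proofs of the Reformulations

**Proof of Lemma 1.** We omit the subscript $k$. The function $t\mapsto\int_0^tF^{-1}$ is a convex minorant of $H$ that is positive for $t>0$. Hence $\overline H(0)=0$ and $\overline H(t)>0$ for $t>0$. By convexity, $\varphi$ is positive and nondecreasing.

We use the one-parameter characterization [6], [7]. A budget rule $x(c)$ and a payment rule satisfy IC if and only if $x$ is nonincreasing and the payment is $cx(c)+\int_c^{\overline c}x+d$ for a constant $d$. They then satisfy IR if and only if $d\ge0$.

For nonincreasing $x\ge0$ and $y>0$, let $\tau(y)=\sup\{c:x(c)>y\}$, with $\sup\emptyset=\underline c$. Write $x(c)=\int_0^\infty\mathbf 1[x(c)>y]\,dy$. The rule $\mathbf 1[c<\tau]$ has payment $\tau\mathbf 1[c<\tau]$ when $d=0$, so Tonelli's theorem gives

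$$\mathbb E\Big[cx(c)+\int_c^{\overline c}x\Big]=\int_0^\infty H(F(\tau(y)))\,dy\ \ge\ \int_0^\infty\overline H(F(\tau(y)))\,dy=\mathbb E[\varphi(c)x(c)]. \tag{9}$$

Apply (9) to each client's expected budget given its type. This shows $\mathbb E[\pi_k]\ge\mathbb E[v_k\epsilon_k]$ for every feasible mechanism, which proves the lower bound.

Now suppose $x$ depends on $c$ only through $\varphi(c)$. If $H>\overline H$ at $F(\tau)$, then $F(\tau)$ is an interior point near which $\overline H$ is affine. Thus $x$ is constant near $\tau$, and $\tau$ is not of the form $\tau(y)$. Equality therefore holds in (9). Applying this and the characterization for each fixed $c_{-k}$ proves the last claim. ∎

**Proof of Lemma 2.** Let $B=v\cdot\epsilon$. Hölder's inequality gives

$$S=\sum_{k:p_k>0}\Big(\frac{q_kp_k^2}{\epsilon_k^2}\Big)^{1/3}(v_k\epsilon_k)^{2/3}\le V^{1/3}B^{2/3},$$

with equality for (6). This proves the first formula in (5).

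The expression being minimized diverges as $B\to0$ and as $B\to\infty$. Its derivative vanishes exactly when $b^2B^6+S^3B^4=S^6$. This equation has one positive root, which is continuous in $(b,S)$ for $S>0$. Continuity and strict monotonicity of $G$ follow. The bounds (7) follow from $\max\{b,\sqrt V\}\le\sqrt{b^2+V}\le b+\sqrt V$ and $\min_B(S^{3/2}/B+B)=2S^{3/4}$.

For the second formula in (5), use $\sqrt x=\min_{r>0}(r^2+x)/(2r)$ and, for $w,v>0$,

$$\min_{\epsilon>0}\Big\{\frac{w}{2r\epsilon^2}+v\epsilon\Big\}=\frac32\Big(\frac{wv^2}{r}\Big)^{1/3},\quad\text{attained at }\epsilon=\Big(\frac w{rv}\Big)^{1/3}. \tag{10}$$

Take $w=q_kp_k^2$ and sum over the selected clients. ∎

### B. Proofs of Theorem 1, Corollary 1 and Proposition 1

**Proof of Theorem 1(i).** Let $(p,\epsilon)$ be optimal. Then $\epsilon_k>0$ exactly when $p_k>0$.

*Step 1: At most one client has $p_k>u_k$.* Suppose two do. A small transfer of probability between them, in either direction, preserves $b$. The function $S$ is strictly concave along this line, so one direction lowers $S$. This lowers $G(b,S)$, a contradiction.

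*Step 2: No client has $0<p_h<u_h$.* Suppose client $h$ does. Then some client $j$ has $p_j>u_j$. Put

$$r=\sqrt{b^2+V},\qquad V_h=\frac{q_hp_h^2}{\epsilon_h^2},\qquad d=2p_h.$$

The first-order condition in $\epsilon_h$ is

$$v_h\epsilon_h=V_h/r. \tag{11}$$

Transfer probability $t$ from $h$ to $j$, and scale both budgets in proportion:

$$p_h(t)=p_h-t,\quad\epsilon_h(t)=\epsilon_h\frac{p_h-t}{p_h},\qquad p_j(t)=p_j+t,\quad\epsilon_j(t)=\epsilon_j\frac{p_j+t}{p_j}.$$

For small negative $t$ and for all $0\le t\le p_h$, the bias is $b+2t$. The expenditure $v\cdot\epsilon$ falls by $\kappa t$, where

$$\kappa=\frac{v_h\epsilon_h}{p_h}-\frac{v_j\epsilon_j}{p_j}.$$

The noise level equals $V$ for $t<p_h$. At $t=p_h$, client $h$ leaves and the noise level drops to $V-V_h$.

The derivative of the cost at $t=0$ must vanish, so $\kappa=2(1+b/r)$. By (11),

$$d(1+b/r)=\kappa p_h<v_h\epsilon_h=V_h/r.$$

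Thus $V_h>d(r+b)$. Since $V_h\le V=(r-b)(r+b)$, we also have $d<r-b$.

Now take $t=p_h$, and let $r'$ be the new value of the square root in (2). Then

$$r'^2=(b+d)^2+V-V_h<r^2+2bd+d^2-d(r+b)=r^2-d(r-b-d)<r^2.$$

The total cost changes by

$$d+(r'-r)-\kappa p_h=(r'-r)-\frac{db}{r}<0,$$

which contradicts optimality.

By Steps 1 and 2, all clients but at most one have $p_k\in\{0,u_k\}$. Since the probabilities sum to one, $p$ is all-or-nothing. ∎

**Proof of Theorem 1(ii).** Fix $(D,j)$. Choose $v$ so that $a_j=\tau^2$, $a_k=1/\tau$ for $k\in D$, and $a_k=\tau$ otherwise. By (7), the cost of $p^{D,j}$ tends to $4u(D)$ as $\tau\to0$. By part (i), we need only compare it with the finitely many other vectors $p^{D',j'}$.

- If $D\not\subseteq D'$, then $S\to\infty$ and the cost diverges.
- If $D\subsetneq D'$, the cost is at least $4u(D')>4u(D)$.
- If $D'=D$, then $D\ne\emptyset$ and $j'\ne j$. The biases agree. Giving the excluded mass to client $k$ adds $a_k[(u_k+u(D))^{2/3}-u_k^{2/3}]$ to $S$. This is of order $\tau^2$ for $j$ and of order $\tau$ for $j'$.

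Hence $p^{D,j}$ is uniquely optimal for small $\tau$. ∎

**Proof of Corollary 1.** With equal sizes, swapping two coordinates of $p$ preserves $b$. If $a_i<a_k$ and $p_i<p_k$, the swap strictly lowers $S$. An optimal vector is therefore nonincreasing, up to ties in $a$. Theorem 1(i) gives the stated form. After sorting and computing prefix sums, each candidate is evaluated in $O(1)$ operations by Lemma 2. ∎

**Proof of Proposition 1.** Suppose the $\psi_k$ are concave and $(p,\epsilon)$ is optimal. Excluded clients have zero budget. For each selected client, let $v_k>0$ be a supergradient of $\psi_k$ at $\epsilon_k$. The corresponding affine function lies above $\psi_k$ and agrees with it at $\epsilon_k$. Thus $(p,\epsilon)$ also minimizes the linear-cost objective among solutions in which the excluded clients keep zero probability and budget. Steps 1 and 2 above use only such solutions, so they apply.

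For $\alpha>1$, take $u=(\frac12,\frac12)$ and $q_1=q_2=1$. Choose $z$ with $1<z<2\alpha/(\alpha+1)$, and put

$$\epsilon^\circ=\frac1{2z},\qquad v_2=\frac{z}{\alpha(\epsilon^\circ)^\alpha}.$$

The convex function $1/(2\epsilon)+v_2\epsilon^\alpha$ is minimized at $\epsilon^\circ$, with value $A=z(1+1/\alpha)<2$. Every solution with $p_2\ge\frac12$ therefore costs at least $A$. Every solution with $p_2=0$ costs at least $2b=2$.

Take $p_2=\frac12-t$ and $\epsilon_2=\epsilon^\circ$. Without client 1's noise and expenditure, the cost is

$$2t+\sqrt{4t^2+z^2(1-2t)^2}+z/\alpha.$$

At $t=0$, this equals $A$ and has derivative $2-2z<0$. Fix a small $t>0$, then a large $\epsilon_1$, and then a small $v_1>0$. The full cost is below $A$, so no all-or-nothing vector is optimal. ∎

### C. Proofs of Proposition 2 and Theorem 2

**Proof of Proposition 2.** Let $m\ge2$ be an integer. Take $m^6$ small clients with size 1 and virtual cost $m^{-2}$. Add one large client with size $m^6(m-1)$ and virtual cost $2m^{-2}$. Each small client has $u_k=m^{-7}$.

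A virtual-cost threshold vector either excludes the large client or gives every small client probability at least $m^{-7}$. In the first case, $b\ge2(1-1/m)\ge1$. In the second, $S\ge m^6(m^{-9})^{2/3}=1$. By (7), its cost is at least 2.

Selecting only the large client costs at most $(4+2\sqrt2)/m<7/m$, again by (7). Since $N-1=m^6$, the claim follows. ∎

For Theorem 2, we need a trade-off between $b$ and $S$ whose minimum is at an even split.

**Lemma 3.** *For $\xi\in[-1,1]$, put $b_\xi=\frac3{10}(1+\xi)$ and $S_\xi=2^{-1/3}\frac8{25}(1-\xi)$. For every $r>0$,*

$$g(r;b_\xi,S_\xi)\ge\frac{28}{25}+\frac{\xi^2}{1200}.$$

*Equality holds at $\xi=0$, $r=\frac12$.*

*Proof.* Write $r=s^3/2$. Then

$$100g=30(1+\xi)+25s^3+\frac{9(1+\xi)^2}{s^3}+\frac{48(1-\xi)}s.$$

This equals 112 at $\xi=0$, $s=1$. If $s\ge2$, it is at least 200. If $s\le\frac13$, it is at least 144, by the third term when $\xi\ge0$ and by the fourth when $\xi\le0$. The claim holds in both ranges.

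For $\frac13\le s\le2$, let $Z=3\xi+(s-1)(5s^2-3s-3)$. Expansion gives

$$100s^3\Big(g-\frac{28}{25}\Big)=Z^2+16s^2(5s+6)(s-1)^2.$$

On this interval, $|5s^2-3s-3|\le11$ and $16s^2(5s+6)\ge11$. By Cauchy–Schwarz,

$$9\xi^2\le(|Z|+11|s-1|)^2\le12\big(Z^2+11(s-1)^2\big)\le9600\Big(g-\frac{28}{25}\Big),$$

which implies the claim. ∎

**Proof of Theorem 2.** PARTITION asks whether positive integers $x_1,\dots,x_n$ with total $X$ have a subset of total $X/2$. It is NP-complete [12].

Create clients $0,1,\dots,n$ with $M_0=7X$ and $M_k=3x_k$. For either choice of $q$, define $v_k^\circ>0$ for $k\ge1$ by

$$\big(q_k(v_k^\circ)^2u_k^2\big)^{1/3}=2^{-1/3}\,\frac{16x_k}{25X}.$$

Let $\Delta=10^{-4}X^{-2}$, and consider any positive $v$ with

$$a_0\le\Delta,\qquad v_k^\circ\le v_k\le(1+\Delta)v_k^\circ\quad(k\ge1). \tag{12}$$

Each $(v_k^\circ)^2$ is rational. We can therefore find, in polynomial time, nondegenerate rational intervals inside the ranges that (12) allows for $v_0,\dots,v_n$.

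Suppose $D\subseteq\{1,\dots,n\}$ has total $X/2$. The vector $p^{D,0}$ has bias $b_0$ and satisfies $S\le(1+\Delta)S_0+\Delta$. Taking $r=\frac12$ in (5) gives

$$J^*(v)\le\frac{28}{25}+\Big(\frac{12}{25}+\frac32\,2^{1/3}\Big)\Delta<\frac{28}{25}+3\Delta.$$

Suppose instead that no such subset exists. By Theorem 1, an optimal vector has the form $p^{D,j}$. Put

$$\xi=\frac2X\sum_{k\in D\setminus\{0\}}x_k-1.$$

Then $|\xi|\ge1/X$, $b\ge b_\xi$ and $S\ge S_\xi$. Since $g$ increases in $b$ and $S$, Lemma 3 gives

$$J^*(v)\ge\frac{28}{25}+\frac1{1200X^2}>\frac{28}{25}+8\Delta.$$

Comparing $J^*(v)$ with $\frac{28}{25}+5\Delta$ thus decides PARTITION.

Finally, a uniform prior on $(y,(y+y')/2)$ has virtual costs in $(y,y')$. Choose such priors for the rational intervals above. Then (12) holds for every type profile, and the optimal value $\mathbb E[J^*(v)]$ of Problem 1 has the same gap. ∎

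### D. Proof of Theorem 3

*Step 1: The surrogate is minimized by an index threshold vector.* Let $p^{D,j}$ minimize $\widetilde G$ over all all-or-nothing vectors, with value $t$. By (8), every all-or-nothing vector satisfies $2b/t+16^{1/3}S/t^{4/3}\ge1$, with equality at $p^{D,j}$.

Note that $a_ku_k^{2/3}=u_k\theta_k^{1/3}$. It follows that $D$ minimizes, over all sets not containing $j$, the quantity

$$\Psi(u(D))-\sum_{k\in D}u_k\theta_k^{1/3},\qquad\text{where }\Psi(m)=4(t/16)^{1/3}m+a_j(u_j+m)^{2/3}.$$

The function $\Psi$ is strictly concave. Put $\mu=\Psi'(u(D))>0$.

Adding a client $k\notin D\cup\{j\}$ changes the quantity by less than $u_k(\mu-\theta_k^{1/3})$, so $\theta_k<\mu^3$. Removing a client $k\in D$ changes it by less than $u_k(\theta_k^{1/3}-\mu)$, so $\theta_k>\mu^3$. Thus $p^{D,j}$ is an index threshold vector, and Algorithm 1 minimizes $\widetilde G$ over all all-or-nothing vectors.

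*Step 2: The rule is monotone.* Fix $p$, and put $\beta=2b$ and $R=S^{3/2}$. By the Hölder argument in Lemma 2, $R=\min\{v\cdot\epsilon:V\le1\}$, so $R$ is concave in $v$. Equation (8) reads

$$R=\tfrac14t^{1/2}(t-\beta)^{3/2}.$$

For $t>\beta$, the right side is increasing and has second derivative

$$\frac{3t^2+6t(t-\beta)-(t-\beta)^2}{16\,t^{3/2}(t-\beta)^{1/2}}>0.$$

Its inverse is increasing and concave. Hence $\widetilde G$ is a concave differentiable function of $v$ for fixed $p$. With $B$ as in Algorithm 1,

$$\frac{d\log R}{dt}=\frac{4t-\beta}{2t(t-\beta)}=\frac1B,\qquad\frac{\partial\log R}{\partial v_k}=\frac{a_kp_k^{2/3}}{v_kS}.$$

The budgets (6) assigned by the algorithm are therefore exactly $\nabla_v\widetilde G$.

Let $\Phi(v)$ be the minimum of $\widetilde G$ over all all-or-nothing vectors. Evaluate the vector chosen at $v$ under another cost vector $v'$. Step 1 and concavity give (4), so the rule is monotone.

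*Step 3: The actual cost is at most $\widetilde G$.* The formulas are invariant under multiplying $b,B,t$ by $\lambda$, $S$ by $\lambda^{4/3}$, and $V$ by $\lambda^2$. We may thus take $t=1$ and $\beta\in[0,1)$. Then

$$B=\frac{2(1-\beta)}{4-\beta},\qquad V=\frac{S^3}{B^2}=\frac{(1-\beta)(4-\beta)^2}{64}.$$

Put $z=1-B=(2+\beta)/(4-\beta)$. We have

$$z-\beta=\frac{(1-\beta)(2-\beta)}{4-\beta}>0,\qquad z(z-\beta)=\frac{(1-\beta)(4-\beta^2)}{(4-\beta)^2}\ge V.$$

The last inequality follows by multiplying $(4-\beta)^2\le16$ and $(4-\beta)^2\le4(4-\beta^2)$. Hence $(z-b)^2\ge b^2+V$ and $z>b$. This gives $L\le z$ and $J\le z+B=1$.

*Step 4: $\widetilde G\le\frac{13}{12}G$.* By the same scaling, assume $G(b,S)=1$. At the minimizer in the first formula of (5), write the loss as $s^2$ with $0<s<1$, so that $B=1-s^2$. Put $y=s^2-2b>0$. By (2), $V=s^2y$, and so $S^3=(1-s^2)^2s^2y$.

Let $\sigma=13/12$ and $A=4s(1-s^2)/\sqrt{3\sigma}$. By (8), it suffices to show $2b+(16S^3/\sigma)^{1/3}\le\sigma$. The AM–GM inequality and $16/(3\sqrt{13})\le3/2$ give

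$$
\begin{aligned}
2b+(16S^3/\sigma)^{1/3}&=s^2-y+(3y\cdot A\cdot A)^{1/3}\\
&\le s^2+\tfrac23A\ \le\ s^2+\tfrac32s(1-s^2)\\
&=\frac{25+s}{24}-\frac32(s+1)\Big(s-\frac56\Big)^2\ \le\ \frac{13}{12}.
\end{aligned}
$$

*Step 5: Conclusion.* By Theorem 1, an optimal vector of Problem 2 is all-or-nothing. Steps 1, 3 and 4 therefore give $J\le\Phi(v)\le\frac{13}{12}J^*(v)$. Prefix sums allow each of the at most $N^2$ candidates to be evaluated in $O(1)$ operations. Lemma 1 gives the statement about Problem 1. ∎

### E. Proof of Theorem 4

**Part (i).** Fix $j$ and relabel the other clients $1,\dots,N-1$. Given positive integer sizes $n_k$ and costs $s_k$, define

$$A_k(n)=\min\{A_{k-1}(n)+s_k,\ A_{k-1}(n-n_k)\}, \tag{13}$$

with $A_0(0)=0$ and $A_0(n)=\infty$ for $n\ne0$. By induction, $A_{N-1}(n)$ is the least total cost of the retained clients when the excluded clients have total size $n$.

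Take $n_k=M_k$ and $s_k=a_ku_k^{2/3}$. By Theorem 1 and the monotonicity of $G$,

$$J^*(v)=\min_{j,\ 0\le n\le M}G\Big(\frac{2n}M,\ A_{N-1}(n)+a_j\big(u_j+\tfrac nM\big)^{2/3}\Big),$$

where infinite entries are skipped. The $N$ tables take $O(N^2M)$ operations, and backtracking recovers $D$.

**Part (ii).**

*Step 1: The rule.* Let

$$K=\lceil8/\gamma\rceil,\qquad\rho=1+1/K,\qquad\Gamma=\{\rho^{3z}:z\in\mathbb Z\}.$$

Write $\langle x\rangle$ for the least element of $\Gamma$ that is at least $x$. Elements of $\Gamma$ have rational cube roots.

A *configuration* consists of a scale $i\in\{0,\dots,\lceil\log_2M\rceil\}$, a client $j$, and a set $D\not\ni j$ such that

$$n:=\sum_{k\in D}\lceil M_k/2^i\rceil\le3NK.$$

For a configuration, put $\widehat m=2^in/M\ge u(D)$ and $\widehat b=2\widehat m$. Define

$$w_j=\langle q_j(u_j+\widehat m)^2\rangle,\qquad w_k=\langle q_ku_k^2\rangle\quad(k\notin D\cup\{j\}).$$

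For $r\in\Gamma$ and budgets $\epsilon$ that vanish exactly on $D$, let

$$\Lambda=\widehat b+\frac1{2r}\Big(r^2+\widehat b^{\,2}+\sum_{k\notin D}\frac{w_k}{\epsilon_k^2}\Big).$$

All rounding is upward, so $\Lambda\ge L(p^{D,j},\epsilon)$. Neither $\Lambda$ nor its domain depends on the bids.

The rule sets $\widehat v_k=\langle v_k\rangle$ and minimizes $\Lambda+\widehat v\cdot\epsilon$ over configurations, $r$ and $\epsilon$. It breaks ties in a fixed manner that depends on the bids only through $\widehat v$, and it returns $(p^{D,j},\epsilon)$. Let $\Phi(\widehat v)$ be the minimum. The returned solution has $J\le\Phi(\widehat v)$.

*Step 2: The minimum is attained and can be computed exactly.* By (10), for a fixed configuration and $r$, the minimum over $\epsilon$ is $g(r;\widehat b,\widehat S)$. Here

$$\widehat S=\sum_{k\notin D}(w_k\widehat v_k^{\,2})^{1/3},\qquad\epsilon_k=\Big(\frac{w_k}{r\widehat v_k}\Big)^{1/3}\quad(k\notin D).$$

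For fixed $(i,j,n)$, both $\widehat b$ and $w_j$ are fixed. Recursion (13), with $n_k=\lceil M_k/2^i\rceil$ and $s_k=(\langle q_ku_k^2\rangle\widehat v_k^{\,2})^{1/3}$, therefore minimizes $\widehat S$. All the tables together take $O(N^3K\log M)$ steps.

Put $g_1=g(1;\widehat b,\widehat S)$. Since $1\in\Gamma$, only values of $r$ with $g(r;\widehat b,\widehat S)\le g_1$ matter. These satisfy

$$\big(3\widehat S/(2g_1)\big)^3\le r\le2g_1,$$

and we try every element of $\Gamma$ in this interval.

The logarithms of these endpoints, and of all numbers being rounded, are polynomially bounded in absolute value. Since $\ln\rho\ge1/(2K)$, so are all exponents of $\rho$ that occur. Hence polynomially many values of $r$ are tried. If $E$ bounds the absolute values of the exponents, sums of powers of $\rho$ have the common denominator $(K(K+1))^E$. All comparisons are therefore between rationals of polynomial length.

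*Step 3: The rule is monotone.* The choice made at $\widehat v$ remains available at any other $\widehat v'$, with the same value of $\Lambda$. Thus $\Phi$ satisfies (4) on $\Gamma^N$, and $\epsilon_k$ is nonincreasing in $\widehat v_k$. The output depends only on $\widehat v$, and $\widehat v_k$ is nondecreasing in $v_k$.

*Step 4: The approximation ratio.* By Theorem 1, an optimal vector has the form $p=p^{D,j}$. Let $r^*$ attain the second minimum in (5) for this vector, and put $M_D=\sum_{k\in D}M_k$.

If $M_D\le2NK$, take $i=0$, so that $\widehat m=u(D)$. Otherwise, take $i$ with $NK<M_D/2^i\le2NK$. Then

$$n\le M_D/2^i+N\le3NK,\qquad2^in\le M_D+N2^i\le\rho M_D.$$

In both cases, $(i,j,D)$ is a configuration with $\widehat m\le\rho\,u(D)$. It follows that $\widehat b\le\rho b$ and $w_k\le\rho^5q_kp_k^2$ for $k\notin D$. Since $\widehat v_k\le\rho^3v_k$, we get $\widehat S\le\rho^{11/3}S$.

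Take $r=\langle r^*\rangle\in[r^*,\rho^3r^*]$. Each of the four terms of $g(r;\widehat b,\widehat S)$ is at most $\rho^4$ times the corresponding term of $g(r^*;b,S)$. Therefore

$$J\le\Phi(\widehat v)\le\rho^4J^*(v)\le e^{\gamma/2}J^*(v)\le(1+\gamma)J^*(v).$$

*Step 5: The payments.* Fix $k$, the other clients' virtual costs, and any client $\ell\ne k$. If $k$ is selected, then (5) and (7) give the first inequality in

$$2(q_ku_k^2v_k^2)^{1/4}\le\Phi(\widehat v)\le2J^*(v)\le8+4(q_\ell v_\ell^2)^{1/4}.$$

The last inequality comes from selecting only client $\ell$. Hence $\epsilon_k=0$ once $v_k$ exceeds an explicit bound, and only polynomially many levels of $\Gamma$ lie between $\widehat v_k$ and that bound.

The integrand in (3) is constant on each interval where $\langle\varphi_k(z)\rangle$ is constant. The endpoints of these intervals come from the generalized inverse of $\varphi_k$, and each value of the integrand takes one run of the rule. The payment is thus an explicit sum of polynomially many terms. Lemma 1 completes the proof. ∎
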